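# Tight Hardness of Approximation for Priority Steiner Tree, Assuming NP ⊄ SUBEXP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Priority-Steiner Tree problem, terminals in an undirected $N$-vertex graph must be joined to a root at minimum edge cost. Each terminal may use only edges whose priority is at least as good as its own. Chuzhoy, Gupta, Naor and Sinha proved that the problem is $\Omega(\log\log N)$-hard to approximate unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log\log n)})$. An $O(\log N)$-approximation is known.

We raise the hardness factor to
$$\Omega\!\left(\frac{\log N\cdot\log\log\log N}{(\log\log N)^2}\right),$$
assuming that, for some $\delta>0$, SAT has no deterministic $2^{n^\delta}$-time algorithm. We also give a deterministic polynomial-time algorithm whose ratio has the same order. Under this assumption, the approximability of the problem is therefore determined up to a constant factor.

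The hardness result holds for unit costs. It extends to Cost-Distance and single-sink Fixed-Charge Network Flow with numbers written in binary. Under the original assumption of Chuzhoy et al., our reduction improves their bound by an unbounded factor.

## 1 Introduction

Single-sink network design often admits constant-factor approximations when all edges offer the same service at a price proportional to their length. When the service varies between edges, the known guarantees are logarithmic. Chuzhoy, Gupta, Naor and Sinha [6] proved doubly logarithmic hardness for the following three problems, and left open the gap between the two bounds. Each problem is posed on an undirected graph with $N$ vertices, edge costs $c_e\ge0$, a root $r$ and a terminal set $T$.

**Priority-Steiner Tree:** Every edge and terminal has a priority $Q(\cdot)\in\{1,\dots,k\}$, where 1 is best. We seek a cheapest tree in which the path from each terminal $t$ to $r$ uses only edges with $Q(e)\le Q(t)$.

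**Fixed-Charge Network Flow (FCNF):** Terminals have demands and edges have capacities. We buy an integral number of copies of each edge, at minimum total cost, so that all demands can flow to $r$ simultaneously.

**Cost-Distance:** Terminals have demands and edges have lengths. We seek a tree spanning $T\cup\{r\}$ that minimizes its cost plus the demand-weighted lengths of the paths to $r$.

### 1.1 Our Results and Related Work

Logarithms are binary, and $\mathsf{SUBEXP}=\bigcap_{\delta>0}\mathsf{DTIME}(2^{n^\delta})$. For large $x$ let
$$\rho(x)=\frac{\log x\cdot\log\log\log x}{(\log\log x)^2}.$$

**Theorem 1.1** *If $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$, there is a constant $c>0$ such that no deterministic polynomial-time algorithm approximates Priority-Steiner Tree within $c\,\rho(N)$, even when all edges have unit cost.*

This factor is the best possible, up to the constant.

**Theorem 1.2** *Priority-Steiner Tree with arbitrary nonnegative edge costs has a deterministic polynomial-time $O(\rho(|T|))$-approximation.*

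Our reduction also strengthens the main theorem of [6] with no change in its hypothesis.

**Theorem 1.3** *If $\mathsf{NP}\not\subseteq\mathsf{DTIME}(n^{O(\log\log\log n)})$, there is a constant $c>0$ such that no deterministic polynomial-time algorithm approximates unit-cost Priority-Steiner Tree within*
$$c\,\log\log N\cdot\frac{\log\log\log N}{\log\log\log\log N}.$$

Both hardness results extend, under the same hypotheses, to FCNF and Cost-Distance with numbers written in binary. We do not claim a matching algorithm for those two problems.

**Network Design:** Charikar, Naor and Schieber [4] gave an $O(\log|T|)$-approximation for Priority-Steiner Tree, and the constant was improved in [19]. Meyerson, Munagala and Plotkin [15] obtained the same order for Cost-Distance. Gholami and Hajiaghayi [9] recently showed that the natural LP relaxations of both problems have integrality gap $\Theta(\log|T|)$, so the ratio of Theorem 1.2 is below the LP gap. To our knowledge, [6] has remained the strongest published hardness result for these single-sink, edge-cost problems.

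**Techniques:** From [6] we take the idea of representing the sets of a Lund–Yannakakis set system [14] by long paths, with terminals attached at ever finer scales. We replace each path by a series-parallel graph of depth $H$, reminiscent of the diamond graphs of Imase and Waxman [13]. Its recursive structure, and the critical branching process used to analyze it, follow the work of Halperin and Krauthgamer [12] and Halperin et al. [11] on Group Steiner Tree. Using such a recursion at subexponential size to obtain a tight bound is an idea of Grandoni, Laekhanukit and Li [10], who also assume the Projection Games Conjecture. We avoid that conjecture by using small-bias sets [1, 16].

In our construction two gaps multiply. Every one of the $H$ depths demands an almost complete set cover, which costs a factor $\Omega(\log\log n)$ for a no-instance with $n$ variables. A purchased path meets only $O(\log H)$ depths' worth of this demand. The resulting gap is $\Omega(H\log\log n/\log H)$.

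The algorithm recovers the factor $\log H$ as a harmonic sum. It uses a reweighted form of the recursive greedy method of Chekuri and Pál [5], so that one path serves many scales at once. (Polynomial-time submodular orienteering was recently treated by Belgi and Nutov [3], whose result we do not use.) Telescoping ball volumes, as in [7], keeps the running time polynomial. The outer loop is a relative greedy method in the style of Zelikovsky [20].

**Paper Outline:** Section 2 builds the set system. Section 3 proves Theorems 1.1 and 1.3, and Section 4 transfers them to the other two problems. Section 5 proves Theorem 1.2.

## 2 Set System Construction

A 3SAT(5) formula $\varphi$ has $n$ variables and $5n/3$ clauses. Each clause has three distinct variables, and each variable occurs in five clauses. We call $\varphi$ a *yes-instance* if it is satisfiable, and a *no-instance* if every assignment violates at least an $\epsilon$ fraction of its clauses. We use three known results.

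**Theorem 2.1 ([2, 8])** *There is a constant $\epsilon>0$ for which distinguishing yes-instances from no-instances is NP-hard.*

**Theorem 2.2 (Raz [18], in the symmetric form used in [6])** *There is a constant $\alpha_0>0$ with the following property. Given $\varphi$ and an even $\ell$, one can construct in time $n^{O(\ell)}$ a $15^{\ell/2}$-regular bipartite graph $(W,R)$, label sets $A(v)$ for $v\in W$, and surjections $\pi_{e,v}:A(v)\to\{0,1\}^\ell$ for each edge $e$ and endpoint $v$. Say that labels $a,a'$ satisfy $e=vv'$ if $\pi_{e,v}(a)=\pi_{e,v'}(a')$. For a yes-instance, some labeling satisfies all edges. For a no-instance, every labeling satisfies at most a $2^{-\alpha_0\ell}$ fraction.*

**Theorem 2.3 ([1, 16])** *For every $m$ and $0<\eta<1$, one can construct in time $\mathrm{poly}(m/\eta)$ a multiset $\Xi\subseteq\{0,1\}^m$ of size $\mathrm{poly}(m/\eta)$ such that $|\mathbb E_{s\in\Xi}(-1)^{\langle s,w\rangle}|\le\eta$ for every nonzero $w\in\{0,1\}^m$.*

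We say that $\Xi$ has *bias* $\eta$, and treat its repeated members as distinct. By Fourier expansion, a random $s\in\Xi$ takes prescribed values on any $p$ coordinates with probability at least $2^{-p}-\eta$.

### 2.1 The Set System

The next lemma modifies the set system of [6, 14] so that its elements can be colored with only $2^{O(h)}$ colors. Small sample spaces were used in set cover gadgets in [17].

**Lemma 2.4** *There is a constant $b_0\ge1$ with the following property. Given $\varphi$ and an integer $h\ge2$, one can construct in time $2^{O(h)}n^{O(\log h)}$ a set system $(U,\mathcal S)$, an integer $\kappa$, and a coloring of $U$ with colors $1,\dots,\Delta$, where $\Delta\le2^{b_0h}$, such that:*

1. *Every element lies in some set, and no set contains two elements of the same color.*
2. *For a yes-instance, some $\kappa$ sets cover $U$.*
3. *For a no-instance, any family of at most $h\kappa$ sets misses at least a $2^{-8h-3}$ fraction of $U$.*

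**Proof.** Apply Theorem 2.2 with an even $\ell=O(\log h)$ such that $2^{-\alpha_0\ell}<1/(64h^2)$. Take $\Xi_0\subseteq\{0,1\}^{2^\ell}$ of bias $2^{-8h-1}$, and regard its members as functions $\{0,1\}^\ell\to\{0,1\}$. Put $U=R\times\Xi_0$ and $\kappa=|W|$. For a left vertex $v$ and $a\in A(v)$, define
$$S(v,a)=\{(e,s):v\in e,\ s(\pi_{e,v}(a))=0\}.$$
For a right vertex, replace 0 by 1. Surjectivity ensures that every element lies in a set.

Color $R$ greedily with at most $2\cdot15^{\ell/2}$ colors so that incident edges get different colors. Give $(e,s)$ the color formed by $s$ and the color of $e$. This uses $2^{O(h)}$ colors and proves (1).

*Yes-Instances:* Take the sets given by a satisfying labeling. The two labels on $e$ have the same image, so one of their sets contains $(e,s)$.

*No-Instances:* A family of at most $h\kappa$ sets assigns a list of labels to each vertex. At most a quarter of the vertices have more than $4h$ labels. By regularity, at least half of the edges avoid these vertices.

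At most $|R|/4$ of those edges have a satisfying pair in their two lists. Otherwise, choosing random labels from the lists would satisfy more than a $1/(64h^2)$ fraction of $R$ in expectation.

At least $|R|/4$ edges remain, and on each of them the images of the two lists are disjoint. For such an edge, $(e,s)$ is missed whenever $s$ takes prescribed values at a set of at most $8h$ points. This has probability at least $2^{-8h-1}$. $\square$

## 3 Hardness of Priority Steiner Tree

Both hardness theorems follow from one reduction.

**Theorem 3.1** *There is a constant $c_0>0$ with the following property. Let $n$ be sufficiently large, and let $H$ be an integer with $\log\log\log n\le H\le n$. From $\varphi$ one can construct, in deterministic time $n^{O(H)}$, a feasible unit-cost instance of Priority-Steiner Tree and a number $Y>0$ such that:*

- *for a yes-instance, $\mathrm{OPT}\le Y$;*
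- *for a no-instance, $\mathrm{OPT}\ge c_0\,\dfrac{H\log\log n}{\log H}\,Y$.*

### 3.1 The Reduction from Gap-3SAT(5)

Apply Lemma 2.4 with $h=\lfloor(\log\log n)/(2b_0)\rfloor$. Put $D=2^{8h+4}$ and $M=D^\Delta$. Since $\Delta\le\sqrt{\log n}$, we have $M\le n$ for large $n$.

Let $I$ be the set of the $5n$ pairs $(C,x)$ in which variable $x$ occurs in clause $C$. Take $\Xi\subseteq\{0,1\}^H$ of bias $\eta=\epsilon/(6H)$, and define
$$\mathcal B=I\times\{0,1\}\times\Xi,\qquad \Lambda=\mathcal B\times\{0,\dots,M-1\},\qquad L=|\Lambda|=n^{O(1)}.$$

**Pieces:** A *piece* of depth $j$ is a graph with a left and a right pole. It carries a *name* $\gamma\in\Lambda^j$ and a *history* $w\in\{0,1\}^j$. Inner products are taken modulo 2, with $w$ padded by zeros.

A piece of depth $H$ is a single edge. A piece of depth $j<H$ is a series composition of *blocks*, one for each clause and one for each variable. Each block is a parallel composition of *branches*, and each branch is a series composition of *links* with labels in $\mathcal B$.

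- The block of a clause $C$ has a branch for each of its seven satisfying assignments $a$. For each variable $x$ of $C$ and each $s\in\Xi$, this branch has a link labeled $\big((C,x),\,a(x)\oplus\langle s,w\rangle,\,s\big)$.
- The block of a variable $x$ has a branch for each value $a\in\{0,1\}$. For each clause $C$ containing $x$ and each $s\in\Xi$, this branch has a link labeled $\big((C,x),\,1\oplus a\oplus\langle s,w\rangle,\,s\big)$.

A link labeled $\beta$ has *depth* $j+1$ and *name* $(\gamma,\beta)$. It is a series composition of $M$ pieces of depth $j+1$, at positions $y=0,\dots,M-1$. The piece at position $y$ has name $(\gamma,\beta,y)\in\Lambda^{j+1}$. Its history is $w0$ in a clause block and $w1$ in a variable block.

For $0<y<M$, the vertex between positions $y-1$ and $y$ is *joint $y$* of the link. A vertex is a joint of at most one link. We give $y$ the *color* $c\in\{1,\dots,\Delta\}$ for which $D^{\Delta-c}$ is the largest power of $D$ dividing $y$.

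**The instance:** For each $S\in\mathcal S$, take a copy $\Gamma_S$ of the depth-0 piece. Identify all their left poles to form the root. These edges all have cost 1 and priority 1.

For each depth $1\le j\le H$, link name $\zeta\in\Lambda^{j-1}\times\mathcal B$, element $u\in U$ of color $c$, and $y$ of color $c$, create a terminal $t(\zeta,u,y)$ of priority $(j-1)\Delta+c$. Join it to joint $y$ of every link named $\zeta$ in every $\Gamma_S$ with $u\in S$. These *terminal edges* have cost 0 and the priority of their terminal. We pass to unit costs in Section 3.4.

By Lemma 2.4(1), each joint has at most one terminal edge. Every link name occurs in every $\Gamma_S$, since the variable blocks contain all labels. Hence the instance is feasible.

**Routes:** A *route* through a piece is a simple path between its poles inside the piece. Below depth $H$, it selects one branch in every block. It therefore traverses exactly $10n|\Xi|=|\mathcal B|$ links and $L$ pieces of the next depth. Consequently, a route through a depth-$j$ piece has $L^{H-j}$ edges.

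Suppose a route through a piece with history $w$ selects assignments $a_C$ and values $a_x$. For $o=(C,x)\in I$, put
$$\sigma(o)=\tfrac12\big((-1)^{a_C(x)}-(-1)^{a_x}\big)\in\{-1,0,1\}.$$
Among the links of the next depth, the route traverses exactly
$$1+\sigma(o)(-1)^{b+\langle s,w\rangle}\tag{1}$$
with label $(o,b,s)$.

For a no-instance, the values $a_x$ violate at least an $\epsilon$ fraction of the clauses, whereas every $a_C$ satisfies its clause. Thus $\sigma$ is nonzero on at least an $\epsilon/3$ fraction of $I$.

### 3.2 Yes-instance

**Lemma 3.2** *For a yes-instance there is a solution of cost at most $\kappa L^H$.*

**Proof.** Fix a satisfying assignment and a cover by $\kappa$ sets. For each $S$ in the cover, take the route through $\Gamma_S$ that follows the assignment in every piece. Then $\sigma=0$ throughout. By (1) and induction on depth, this route traverses a link of every name.

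Attach each terminal $t(\zeta,u,y)$ by one terminal edge to the route of a chosen set containing $u$. The result is a feasible tree of the required cost. $\square$

### 3.3 No-instance

Throughout this subsection, $\varphi$ is a no-instance. We first show that a route meets few distinct names. For a route $P$, let $\nu_j(P)$ be the number of distinct names of depth-$j$ pieces that it traverses.

**Lemma 3.3** *Every route $P$ through a piece of depth $i$ satisfies*
$$\sum_{j=i}^H\frac{\nu_j(P)}{L^{j-i}}\le A_H:=2+\frac{24}{\epsilon}\ln(2eH).$$

**Proof.** Pieces traversed by $P$ that have the same name have different histories. Indeed, inside a given piece, $P$ traverses at most one child with a given last name symbol and last history bit. The assertion follows by induction on depth.

Let $\gamma_i$ be the name of the initial piece. Append independent uniform symbols of $\Lambda$ to obtain $\gamma_{i+1},\dots,\gamma_H$. Let $Z_j$ count the pieces named $\gamma_j$ that $P$ traverses. Then $Z_i=1$ and $\Pr[Z_j>0]=\nu_j(P)/L^{j-i}$.

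Condition on $\gamma_j$, where $j<H$, and suppose $Z_j=z$. The $z$ pieces have distinct histories $w_1,\dots,w_z$, and $P$ determines their functions $\sigma_1,\dots,\sigma_z$. By (1),
$$Z_{j+1}=z+\sum_{p=1}^z\sigma_p(o)(-1)^{b+\langle s,w_p\rangle},$$
where $o,b,s$ are independent and uniform. Thus $Z_{j+1}$ lies in $[0,2z]$ and has conditional mean $z$. If $1\le z\le H$, its conditional variance is
$$\sum_{p,p'}\mathbb E_o[\sigma_p(o)\sigma_{p'}(o)]\;\mathbb E_s(-1)^{\langle s,w_p\oplus w_{p'}\rangle}\ \ge\ \frac{\epsilon z}{3}-\eta z^2\ \ge\ \frac{\epsilon z}{6}.$$

Define $\psi(x)=x\ln(2eH/x)$ for $0<x\le2H$, with $\psi(0)=0$ and $\psi(x)=2H$ for $x>2H$. This function is nonnegative and concave.

For $1\le z\le H$, the function $\psi(x)+x^2/(4z)$ is concave on $[0,2z]$, because $\psi''(x)=-1/x$ in the interior. Jensen's inequality and the variance bound give
$$\mathbb E[\psi(Z_{j+1})\mid\gamma_j]\le\psi(z)-\epsilon/24.$$
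For every other $z$, the conditional expectation is at most $\psi(z)$. Taking expectations and summing,
$$\sum_{j=i}^{H-1}\Pr[1\le Z_j\le H]\le\frac{24}{\epsilon}\psi(1)=\frac{24}{\epsilon}\ln(2eH).$$

Since $\mathbb EZ_j=1$, we also have $\Pr[Z_j>H]\le1/H$. These probabilities sum to at most 1 over $j<H$, and the term $j=H$ contributes at most 1. $\square$

Now fix a feasible tree $F$. Call a piece *active* if $F$ contains a route through it. For a piece name $\gamma$, let $\mathcal S(\gamma)$ consist of the sets $S$ for which $\Gamma_S$ has an active piece named $\gamma$.

**Lemma 3.4** *For every $1\le j\le H$, we have $\sum_{\gamma\in\Lambda^j}|\mathcal S(\gamma)|\ge\frac12h\kappa L^j$.*

**Proof.** Fix a depth-$j$ link name $\zeta$ and an element $u$ of color $c$. Put $p=(j-1)\Delta+c$. Divide the positions $0,\dots,M-1$ into consecutive *runs* of length $D^{\Delta-c}$. Divide the runs into consecutive groups of $D$. The joints separating runs of the same group have color $c$.

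Call a run *crossed* if all its pieces are active in some link named $\zeta$ in some $\Gamma_S$ with $u\in S$. We claim that each group has at most one uncrossed run.

Suppose a group has two. Let $X$ consist of the terminals $t(\zeta,u,y)$, for the run boundaries $y$ from the right end of the first to the left end of the second, together with all neighbors of these terminals. Then $r\notin X$. Consider the path in $F$ from one of these terminals to $r$. Its edges satisfy $Q(e)\le p$.

Let $v$ be the last vertex of this path in $X$. It is not a terminal, so it is a joint of a link named $\zeta$ in some $\Gamma_S$ with $u\in S$. Its only terminal edge leads into $X$. The path therefore enters one of the two runs adjacent to $v$ in this link.

A terminal edge at an interior vertex of that run belongs to a larger color or a greater depth, and so has $Q(e)>p$. Hence the path traverses the entire run. The far end of the run is outside $X$, so it is one of the two uncrossed runs. This contradiction proves the claim.

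It follows that $\mathcal S(\zeta,y)$ misses $u$ for at most a $1/D$ fraction of the positions $y$. Averaging over $u$, the mean fraction of $U$ missed by $\mathcal S(\zeta,y)$ is at most $1/D$.

By Lemma 2.4(3), this fraction is at least $2/D$ whenever $|\mathcal S(\zeta,y)|\le h\kappa$. Hence $|\mathcal S(\zeta,y)|>h\kappa$ for at least half of the positions. Summing over $\zeta$ completes the proof. $\square$

**Corollary 3.5** *Every feasible tree costs at least $\dfrac{hH}{2A_H}\,\kappa L^H$.*

**Proof.** Scan the active pieces by increasing depth. Whenever a piece is not traversed by a previously chosen route, choose its route in $F$.

An earlier route that uses an edge of a piece must traverse that piece, so the chosen routes are edge-disjoint. Each lies in a single $\Gamma_S$, and together they traverse every active piece. Writing $i(P)$ for the depth at which $P$ was chosen, Lemmas 3.4 and 3.3 give
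$$\frac{h\kappa H}{2}\le\sum_{j=1}^H L^{-j}\sum_{\gamma\in\Lambda^j}|\mathcal S(\gamma)|
\le\sum_P\sum_{j=i(P)}^H\frac{\nu_j(P)}{L^j}
\le A_H\sum_P L^{-i(P)}
\le A_H\frac{\mathrm{cost}(F)}{L^H}.\qquad\square$$

### 3.4 Setting the Parameters

**Proof of Theorem 3.1.** Replace each cost-1 edge by a path of $|T|$ unit edges of priority 1, and give every terminal edge cost 1. The tree of Lemma 3.2 now costs at most $Y=2|T|\kappa L^H$. The lower bound of Corollary 3.5 is multiplied by $|T|$. The gap is therefore at least
$$\frac{hH}{4A_H}=\Omega\!\left(\frac{H\log\log n}{\log H}\right).$$

Each piece has at most $5L$ children, and the set system is built in time $n^{O(\log h)}$. Since $\log h\le H$, the whole construction takes time $n^{O(H)}$. $\square$

**Proof of Theorem 1.1.** The class $\mathsf{SUBEXP}$ is closed under polynomial-time reductions. By the hypothesis and Theorem 2.1, there is thus a rational $0<\delta<1/2$ such that yes-instances and no-instances cannot be distinguished in time $O(2^{n^{2\delta}})$.

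Take $H=\lceil n^\delta\rceil$. Then $\log N=O(H\log n)$, so the reduction followed by any polynomial-time algorithm stays within this time bound. As $\rho$ is eventually increasing,
$$\rho(N)=O_\delta\!\left(\frac{H\log n\cdot\log\log n}{(\log n)^2}\right)=O_\delta\!\left(\frac{H\log\log n}{\log H}\right).$$
For sufficiently small $c=c(\delta)$, a $c\rho(N)$-approximation would distinguish the two cases. $\square$

**Proof of Theorem 1.3.** Take $H=\lceil\log\log\log n\rceil$. The reduction runs in time $n^{O(\log\log\log n)}$, and $\log\log N=\Theta(\log\log n)$. Theorem 3.1 gives the stated gap. $\square$

## 4 Hardness of Other Network Design Problems

We use the following standard observation here and in Section 5.

**Fact 4.1** *If an edge set connects every terminal $t$ to $r$ through edges with $Q(e)\le Q(t)$, then it contains a feasible priority Steiner tree.*

To see this, scan the edges by increasing $Q$, discard those that close a cycle, and keep the component of $r$.

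**Theorem 4.2** *Under their respective hypotheses, the bounds of Theorems 1.1 and 1.3 also hold for FCNF and Cost-Distance with numbers written in binary.*

**Proof.** This is the reduction of [6], with different constants. Start from a feasible unit-cost priority instance, whose optimum satisfies $\mathrm{OPT}<N$. Give terminal $t$ demand $N^{2(k-Q(t))}$. Give edge $e$ capacity $u_e=N^{2(k-Q(e))+1}$ for FCNF, or length $1/u_e$ for Cost-Distance.

In a feasible priority tree, edge $e$ carries at most $u_e$ units of demand. Both new optima are therefore at most $2\,\mathrm{OPT}$.

Conversely, consider a solution of either new instance. If its edges satisfy the condition of Fact 4.1, it costs at least $\mathrm{OPT}$. Otherwise, some terminal $t$ is separated from $r$ by a cut in which all purchased edges have $Q(e)>Q(t)$. For each such edge, the demand of $t$ is at least $Nu_e$. The solution then pays at least $N$, for edge copies in FCNF or for distance in Cost-Distance.

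Both optima thus lie in $[\mathrm{OPT},2\,\mathrm{OPT}]$, and the gap of Theorem 3.1 is preserved up to a factor of 2. $\square$

## 5 A Matching Algorithm for Priority Steiner Tree

Let $\tau=|T|$. Order the terminals so that $Q(t_1)\le\dots\le Q(t_\tau)$, and put $t_0=r$. Let $G_j$ be the spanning subgraph of edges with $Q(e)\le Q(t_j)$. Write $\mathrm{dist}_j$ for distance in $G_j$, and $B_j(v,x)$ for its closed ball of radius $x$ about $v$. The *direct cost* of $t_j$ is
$$d_j=\min_{i<j}\mathrm{dist}_j(t_j,t_i).$$

By induction and Fact 4.1, it suffices to join each $t_j$ to an earlier terminal within $G_j$. In particular, $d^*=\max_jd_j$ satisfies $d^*\le\mathrm{OPT}\le\sum_jd_j\le\tau d^*$. This settles the case $d^*=0$ and the case of bounded $\tau$.

Otherwise, delete edges costing more than $\tau d^*$. Replace each remaining edge by a path of $\tau^2(1+\lfloor Nc_e/d^*\rfloor)$ unit edges of the same priority. After rescaling by $d^*/(N\tau^2)$, this increases the cost of any tree by at most $d^*$.

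At the loss of a factor 2, we may therefore assume unit costs and $\mathrm{OPT}\ge\tau^2$. All notation now refers to this polynomial-size instance. Put $\lambda=\log\tau$, and let $q$ be the largest power of two with $q^7\le\lambda$. We assume that $\tau$ is sufficiently large, and in particular that $q\ge4$.

### 5.1 Hubs

A *scale* is an integer $m$ with $q\le m\le\log_qN$. A *hub* $(s,m,C)$ consists of an index $1\le s\le\tau$, a scale $m$, and a vertex set $C$ lying on a walk of length at most $6q^m$ in $G_s$. Its *price* is $7q^m$. Terminal $t_j$ is *eligible* for the hub if $j\ge s$ and $d_j\le q^m$.

Given a collection of hubs, let $w_j$ be the minimum of $d_j$ and the distances $\mathrm{dist}_j(t_j,C)$ to hubs for which $t_j$ is eligible. Put $\Phi=\sum_jw_j$. The *saving* of an additional hub is the decrease in $\Phi$ that it causes.

**Lemma 5.1** *A collection of hubs yields a solution of cost at most its total price plus $\Phi$.*

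**Proof.** If $w_j=d_j$, buy the direct connection of $t_j$. Otherwise assign $t_j$ to a hub attaining $w_j$, and buy its shortest path to that hub.

For each hub with an assigned terminal, buy its walk and the direct connection of its earliest assigned terminal. These cost at most $6q^m+q^m$. Every other terminal $t_j$ assigned to the hub is now joined to the earliest one within $G_j$. $\square$

### 5.2 Finding Hubs

We need a recursive greedy guarantee that holds for several depths at once. In a finite partial order, a *$(q,p)$-tower* is a sequence of chains $\emptyset=C_0\subseteq C_1\subseteq\dots\subseteq C_p$ with the following property. For each $i$, the elements of $C_{i-1}$ split $C_i\setminus C_{i-1}$ into $|C_{i-1}|+1$ consecutive parts, each of size at most $q$.

**Lemma 5.2** *Let $f_1,\dots,f_p$ be monotone submodular functions on the subsets of a finite partial order $Z$, with $f_i(\emptyset)=0$. Using $(|Z|+2)^{O(qp)}$ steps and function evaluations, one can find a chain $C$ such that, for every $(q,p)$-tower,*
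$$\sum_{i=1}^pf_i(C)\ge\sum_{i=1}^p\frac{f_i(C_i)}{i}.$$

**Proof.** Write $f(X\mid A)=f(X\cup A)-f(A)$. For $p=1$, try all chains of size at most $q$.

For $p>1$, try every chain $A_0=\{z_1\prec\dots\prec z_a\}$ with $0\le a\le q$. For $0\le b\le a$, let $Z_b=\{z:z_b\prec z\prec z_{b+1}\}$, omitting conditions that involve $z_0$ or $z_{a+1}$. For $b=0,\dots,a$ in order, recurse on $Z_b$ with the $p-1$ functions
$$\frac{i-1}{i}f_i(\,\cdot\mid A_b),\qquad i=2,\dots,p.$$
If the call returns $X_b$, set $A_{b+1}=A_b\cup X_b$. By transitivity, $A_{a+1}$ is a chain. Among the chains obtained, return one maximizing $\sum_if_i$. Each call makes at most $(q+1)(|Z|+1)^q$ recursive calls, which gives the time bound.

Consider the trial $A_0=C_1$, and let $C=A_{a+1}$. The sets $C_i\cap Z_b$, for $i\ge2$, form a $(q,p-1)$-tower. Induction and submodularity give
$$\sum_{i\ge2}\frac{i-1}{i}f_i(X_b\mid A_b)\ \ge\ \sum_{i\ge2}\frac{f_i(C_i\cap Z_b\mid A_b)}{i}\ \ge\ \sum_{i\ge2}\frac{f_i(C_i\cap Z_b\mid C)}{i}.$$

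Sum over $b$. The left side telescopes. On the right, use submodularity and $C_i\subseteq C\cup\bigcup_bZ_b$. We obtain
$$\sum_{i\ge2}\frac{i-1}{i}f_i(C)\ge\sum_{i\ge2}\frac{f_i(C_i)-f_i(C)}{i}.$$
Rearrange, and add $f_1(C)\ge f_1(C_1)$. $\square$

We apply this lemma to small nets. Put $K=\lceil N^{1/q^2}\rceil$. Call a vertex $u$ *$(s,m)$-regular* if
$$|B_s(u,q^{m+1})|\le K\,|B_s(u,q^{m-q})|.$$

For fixed $s$ and $u$, regularity fails at no more than $2q^3$ scales. Indeed, within one residue class of $m$ modulo $q+1$, the volume ratios have product at most $N$. Fewer than $q^2$ of them can exceed $K$.

The *class* of $t_j$ is the integer $k_j$ with $q^{k_j-1}<d_j\le q^{k_j}$. Given the current values $w_j$, we compute a *candidate* hub for each index $s$, scale $m$ and vertex $v$, as follows. Write $\xi=q^{m-q}$.

1. Choose a maximal set $X$ of $(s,m)$-regular vertices in $B_s(v,q^m)$ whose pairwise distances in $G_s$ exceed $2\xi$.
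2. Order $Z=\{0,\dots,q^q-1\}\times X$ by putting $(a,x)\prec(a',x')$ when $a<a'$ and $\mathrm{dist}_s(x,x')\le6(a'-a)\xi$. This relation is transitive.
3. Apply Lemma 5.2 with $p=q$, $f_1=0$, and
$$f_i(C)=\sum_{j\ge s:\ k_j=m-i+2}\max\{0,\ w_j-\mathrm{dist}_j(t_j,C)\}\qquad(2\le i\le q).$$
Here a pair $(a,x)$ stands for its vertex $x$, and the distance to the empty set is infinite.

Each $f_i$ is a sum of maxima of nonnegative weights, so it is monotone submodular. The vertices of the returned chain $C$ lie on a walk of length at most $6q^m$ in $G_s$. They form a hub whose saving is at least $\sum_if_i(C)$.

The balls $B_s(x,\xi)$, for $x\in X$, are disjoint subsets of $B_s(v,2q^m)$. Each contains at least a $1/K$ fraction of it, by regularity and the inclusion $B_s(v,2q^m)\subseteq B_s(x,q^{m+1})$. Hence $|X|\le K$, and the number of steps and evaluations in Step 3 is
$$(Kq^q+2)^{O(q^2)}=N^{O(1)}2^{O(q^3\log q)}=N^{O(1)}.$$

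**The algorithm:** Start with no hubs. Repeatedly recompute the candidates and add one with the largest ratio of saving to price, until no candidate has positive saving. Apply Lemma 5.1 to every prefix of the resulting sequence, and return the cheapest solution. Since $\Phi$ is a decreasing nonnegative integer bounded by $\tau N$, the running time is polynomial.

### 5.3 The Optimal Tree

Fix an optimal tree. Let $P_j$ be its path from $t_j$ toward $r$, stopped at the first vertex $a_j$ in $\{r\}\cup P_1\cup\dots\cup P_{j-1}$. Let $\ell_j$ be its length. Then $P_j\subseteq G_j$ and $\sum_j\ell_j\le\mathrm{OPT}$.

Call $j$ *far* if $d_j>8\ell_j$ and $d_j>\mathrm{OPT}/\tau$. A far index has $a_j\ne r$, so we may fix $s(j)<j$ with $a_j\in P_{s(j)}$. Call a far index *inner* if $q^{k_j+q}\le\ell_{s(j)}$.

For inner $j$ and $2\le i\le q$, the integer $m=k_j+i-2$ satisfies
$$q^q\le\tau\le\mathrm{OPT}/\tau<q^m\le\ell_{s(j)}.\tag{2}$$
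In particular, $m$ is a scale.

For $\ell_s>0$, number the vertices of $P_s$ by positions $0,\dots,\ell_s$. Repeat the last vertex to fill the positions up to $2\ell_s-1$. A *$q^x$-cell* is a set of $q^x$ consecutive positions beginning at a multiple of $q^x$. A cell of size at most $\ell_s$ that contains an original position fits within the extended range.

The *own cell* of an inner index $j$ is the $q^{k_j-2}$-cell of $P_{s(j)}$ containing the original position of $a_j$. Call $j$ *good* if it is inner and, for each $2\le i\le q$, its own cell contains an $(s(j),k_j+i-2)$-regular vertex.

**Lemma 5.3** *We have $\sum_jd_j=O(\lambda)\,\mathrm{OPT}$ and $\sum_{j\text{ not good}}d_j=O(q^6)\,\mathrm{OPT}$.*

**Proof.** Indices that are not far contribute at most $9\,\mathrm{OPT}$. A far index satisfies $d_j\le\ell_j+\ell_{s(j)}$, and hence $d_j<\frac87\ell_{s(j)}$.

Fix $s$ and a dyadic range $(x/2,x]$, where $x$ is a power of two. Suppose $j<j'$ are far, $s(j)=s(j')=s$, and both direct costs lie in this range. The paths $P_j$, $P_{j'}$ and $P_s$ all lie in $G_{j'}$. So the distance between $a_j$ and $a_{j'}$ along $P_s$ is at least
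$$d_{j'}-\ell_j-\ell_{j'}>x/4.\tag{3}$$

There are thus at most $1+4\ell_s/x$ such indices. If there is any, then $x<\frac{16}{7}\ell_s$. Their direct costs therefore sum to at most $7\ell_s$. Only $O(\lambda)$ dyadic ranges meet $(\mathrm{OPT}/\tau,\mathrm{OPT}]$, which proves the first bound.

A far index on $P_s$ that is not inner has $\ell_s/q^{q+1}<d_j<2\ell_s$. This interval meets $O(q\log q)$ dyadic ranges. These indices contribute $O(q\log q)\,\mathrm{OPT}$ in total.

It remains to count inner indices that are not good. Fix $s,m,i$, and put $k=m-i+2$. By (3), a $q^{k-2}$-cell of $P_s$ is the own cell of at most one class-$k$ index from each dyadic range. Their direct costs sum to at most $2q^k$.

If the cell has no $(s,m)$-regular vertex, charge this sum evenly to its positions, at most $2q^2$ to each. A position is charged for at most $2q^3$ scales and at most $q$ values of $i$. There are at most $2\,\mathrm{OPT}$ positions over all paths, so the total charge is at most $8q^6\,\mathrm{OPT}$. $\square$

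### 5.4 The Approximation Ratio

**Lemma 5.4** *Let $\alpha=c_1\lambda/(\log\lambda)^2$ for a sufficiently large absolute constant $c_1$. Whenever $\Phi\ge\alpha\,\mathrm{OPT}$, some candidate has ratio of saving to price at least $\Phi/(\alpha\,\mathrm{OPT})$.*

**Proof.** Put $g_j=w_j-\ell_j-3d_j/q$. Since $w_j\le d_j$ and $q=\Theta(\lambda^{1/7})$, Lemma 5.3 gives, for large $\tau$,
$$\sum_{j\text{ good}}g_j\ge\Phi-O(q^6+\lambda/q)\,\mathrm{OPT}=\Phi-O(\lambda^{6/7})\,\mathrm{OPT}\ge\Phi/2.\tag{4}$$

Assign each pair $(j,i)$, with $j$ good and $2\le i\le q$, to a triple $(s,m,J)$. Here $s=s(j)$, $m=k_j+i-2$, and $J$ is the $q^m$-cell of $P_s$ containing the own cell of $j$.

Fix a triple that arises. Consider the candidate for $(s,m,v)$, where $v$ is the first vertex of $J$. All vertices of $J$ lie in $B_s(v,q^m)$.

Split $J$ into $q^q$ cells of size $\xi=q^{m-q}$, numbered from 0. If cell $a$ contains an $(s,m)$-regular vertex, maximality of $X$ provides $x_a\in X$ within distance $2\xi$ of that vertex. For $a<a'$,
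$$\mathrm{dist}_s(x_a,x_{a'})\le(a'-a+1)\xi+4\xi\le6(a'-a)\xi.$$
Thus the pairs $(a,x_a)$ form a chain. Let $C_i$ contain the first pair from each $q^{m-i}$-cell of $J$ that has one. Each cell splits into $q$ cells of the next size, so $C_1,\dots,C_q$ form a $(q,q)$-tower.

If $(j,i)$ is assigned to this triple, the own cell of $j$ is a $q^{m-i}$-cell containing an $(s,m)$-regular vertex. Since $G_s\subseteq G_j$ and $\xi\le q^{m-i}=q^{k_j-2}<d_j/q$,
$$\mathrm{dist}_j(t_j,C_i)\le\ell_j+q^{m-i}+2\xi\le\ell_j+3d_j/q.$$
Hence $j$ contributes at least $g_j$ to $f_i(C_i)$. By Lemma 5.2, the saving of the candidate is at least the sum of $g_j/i$ over the assigned pairs.

Summing over all triples and using (4), the savings total at least
$$\frac{\Phi}{2}\sum_{i=2}^q\frac1i=\Omega(\Phi\log q).$$

By (2), at most $1+\lambda/\log q$ scales occur. For each $s$ and $m$, there are at most $2\ell_s/q^m$ triples, each of price $7q^m$. The prices therefore total $O(\lambda/\log q)\,\mathrm{OPT}$. Averaging proves the lemma, since $\log q=\Theta(\log\lambda)$. $\square$

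**Proof of Theorem 1.2.** Let $\Phi_0>\Phi_1>\cdots$ be the successive values of $\Phi$. By Lemma 5.4, the algorithm reaches a first index $p$ with $\Phi_p<\alpha\,\mathrm{OPT}$. If $p=0$, Lemma 5.1 already gives ratio $\alpha$.

Otherwise, for $1\le i\le p$, the price paid in step $i$ is at most
$$\alpha\,\mathrm{OPT}\,\frac{\Phi_{i-1}-\Phi_i}{\Phi_{i-1}}.$$
For $i<p$ this is at most $\alpha\,\mathrm{OPT}\ln(\Phi_{i-1}/\Phi_i)$, and for $i=p$ it is at most $\alpha\,\mathrm{OPT}$. By Lemma 5.1, the first $p$ hubs give a solution of cost at most
$$\alpha\,\mathrm{OPT}\left(2+\ln\frac{\Phi_0}{\alpha\,\mathrm{OPT}}\right).$$

Lemma 5.3 gives $\Phi_0/(\alpha\,\mathrm{OPT})=O((\log\lambda)^2)$. The approximation ratio is therefore
$$O\!\left(\frac{\lambda\log\log\lambda}{(\log\lambda)^2}\right)=O(\rho(\tau)).\qquad\square$$

## 6 Conclusions

If $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$, the best deterministic polynomial-time ratio for Priority-Steiner Tree is $\Theta(\rho(N))$. Under this hypothesis, the gap left in [6] is closed for that problem. For Cost-Distance and FCNF we have proved only the lower bound. Our algorithm relies on a fixed order of the terminals, and we do not know whether those two problems have the same threshold.
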